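# A Short Proof of Robust Alternating Minimization for Matrix Completion via Tangent Space Isometry

Claude

*Autonomous unpublished manuscript*

## Abstract

In low rank matrix completion, one recovers an incoherent rank-$k$ matrix $M\in\mathbb R^{m\times n}$ from a random set $\Omega$ of its entries. Gu, Song, Yin and Zhang [GSYZ24] proved that alternating minimization does this in time $\widetilde O(|\Omega|k)$, with regressions that are solved only approximately.

We give a short, self-contained proof of their theorem, with a somewhat smaller sample bound. The argument rests on one classical fact: random sampling nearly preserves inner products on an incoherent tangent space. We apply it to the tangent space at $M$, and to a mixed tangent space formed by the current iterate and the true factor on the other side. Initialization, contraction, incoherence of the iterates and the speed of the solver then follow by elementary linear algebra. The only concentration inequality we need is the matrix Chernoff bound.

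## 1 Introduction

Matrix completion is the task of filling in a low rank matrix from a few random entries. Alternating minimization is among its most widely used heuristics. It writes the estimate as $UV^\top$ and fits one factor at a time by least squares. Jain, Netrapalli and Sanghavi [JNS13] proved that it converges geometrically when $M$ is incoherent, each step uses fresh samples, and each regression is solved exactly. The exact solves cost $\widetilde O(|\Omega|k^2)$ time. Gu, Song, Yin and Zhang [GSYZ24] showed that approximate solves are enough, which brings the time down to $\widetilde O(|\Omega|k)$.

Their proof is long. It writes each row of the update in closed form and bounds the random terms one at a time. It also develops a perturbation theory for leverage scores and analyzes a sketching preconditioner.

Our proof starts from a different observation. Let $M=U_*\Sigma_*V_*^\top$ and let $U$ be the current iterate. The target $M$ and *every* candidate fit $UX^\top$ lie in the single linear space

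$$\{UX^\top+YV_*^\top : X\in\mathbb R^{n\times k},\ Y\in\mathbb R^{m\times k}\}.$$

A fresh sample is nearly an isometry on this space, so the whole regression can be analyzed at once, without a formula for its solution. This proves the main theorem of [GSYZ24] in full.

**Theorem 1.1** (Informal version of Theorem 4.1). *Suppose $M\in\mathbb R^{m\times n}$, with $m\le n$, has rank $k$, incoherence $\mu$ and condition number $\kappa$. From*

$$|\Omega|=O\big(\kappa^4\mu^2nk^{4}\log n\,\log(2k\|M\|_F/\epsilon)\big)$$

*random entries, alternating minimization with approximate solves finds rank-$k$ factors with $\|M-\widehat U\widehat V^\top\|_F\le\epsilon$, in time $\widetilde O(|\Omega|k)$ and with high probability.*

The bound in [GSYZ24] has $k^{4.5}$ in place of $k^4$. The factor $2$ only keeps the last logarithm away from zero. As in that paper, $\widetilde O$ suppresses polylogarithmic factors in $n$, $k$, $\kappa$, $\|M\|_F$ and $1/\epsilon$.

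**Roadmap.** Section 2 reviews earlier work and the ideas we borrow. Section 3 fixes the definitions. Section 4 gives the algorithm, outlines the argument and states the formal theorem. Section 5 concludes. The complete proof is in Appendices A–D.

## 2 Related Work

The algorithm, its reading as a perturbed power method, and the induction on distance and incoherence originate in [JNS13]. That paper also analyzes matrix sensing under a restricted isometry property, and treats completion separately because entry sampling lacks the property. Our contraction estimate is essentially their sensing estimate, and it is also the usual bound for sampled or sketched regression [DMM06, Sar06]. Hardt [Har14] obtained better sample bounds for a variant that takes medians of least squares solutions and adds noise before orthonormalizing.

The isometry on a tangent space is due to Candès and Recht [CR09], and its short proof by matrix concentration to Gross [Gro11] and Recht [Rec11]. Wei, Cai, Chan and Leung [WCCL16] used such isometries at resampled iterates of Riemannian gradient descent, including an asymmetric one that involves both the iterate and the truth. Regrouping entrywise products of rank-one matrices is a familiar way to exploit the spectral gap of a sampling pattern [BJ14]. Our treatment of subspace iteration follows [HMT11].

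We have not seen two of our steps elsewhere. The first is the analysis of an entire alternating step through the mixed tangent space. The second is the derivation of the spectral initialization bound from the tangent space isometry.

**Later work.** The closest later analysis is by Abbasi and Vaswani [AV25]. They prove a sample bound of $O(\kappa^4\mu^2nk^2\log n\log(1/\epsilon))$ for exact updates with a different clipping rule. We follow them in measuring subspace distance, and the effect of clipping, in Frobenius norm. They also note that a regression can be solved by $O(\log(1/\epsilon))$ gradient steps.

Other algorithms reach nearly linear time with fewer samples [KLL+23, CLY26, Har26]. In particular, the preprint [Har26] attains $O(\mu^2nk\log n)$ in our normalization. Those results require much longer arguments and do not cover alternating minimization.

## 3 Preliminary

**Notations.** We write $\|A\|$ for the spectral norm, $\|A\|_F$ for the Frobenius norm, and $\|A\|_{2,\infty}$ for the largest Euclidean norm of a row. We set $\langle A,B\rangle=\sum_{i,j}A_{ij}B_{ij}$. A matrix is *orthonormal* if its columns are. We denote by $\mathrm{QR}(Y)$ the orthonormal factor $V$ of a thin factorization $Y=VR$. The operator $P_\Lambda$ zeroes all entries outside $\Lambda$. Running times count arithmetic operations.

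### 3.1 Distances Between Subspaces

**Definition 3.1.** For orthonormal $U,W$ of the same shape, with $k$ columns, let

$$\mathrm{dist}(U,W):=\|(I-WW^\top)U\|_F=\big(k-\|W^\top U\|_F^2\big)^{1/2}.$$

The second expression shows that $\mathrm{dist}$ is symmetric. Since $WW^\top U=U-(I-WW^\top)U$, we also have

$$\sigma_{\min}(W^\top U)\ge 1-\mathrm{dist}(U,W).\tag{1}$$

### 3.2 Background on Matrix Completion

**Assumption 3.2.** The matrix $M\in\mathbb R^{m\times n}$, where $m\le n$ and $n\ge2$, has thin SVD $U_*\Sigma_*V_*^\top$ with singular values $\sigma_1\ge\dots\ge\sigma_k>0$. It is $(\mu,k)$-incoherent, meaning

$$\|U_*\|_{2,\infty}\le\mu\sqrt{k/m},\qquad \|V_*\|_{2,\infty}\le\mu\sqrt{k/n}.$$

Put $\nu:=\mu\sqrt{k/m}$. Rows of $U_*$ and $V_*$ have norm at most $\nu$, so rows and columns of $M$ have norm at most $\sigma_1\nu$. From $\|U_*\|_F^2=k$ we get $\mu\ge1$. For any orthonormal $U\in\mathbb R^{m\times k}$, the SVD gives

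$$\sigma_k\,\mathrm{dist}(U,U_*)\le\|(I-UU^\top)M\|_F\le\sigma_1\,\mathrm{dist}(U,U_*).\tag{2}$$

A *sample of rate $q$* is a set $\Lambda\subseteq[m]\times[n]$ that contains each position independently with probability $q$. It defines

$$\langle A,B\rangle_\Lambda:=\frac1q\sum_{(i,j)\in\Lambda}A_{ij}B_{ij},\qquad \|A\|_\Lambda^2:=\langle A,A\rangle_\Lambda .$$

**Definition 3.3** (Tangent space isometry). For orthonormal $U\in\mathbb R^{m\times k}$ and $V\in\mathbb R^{n\times k}$, let

$$\mathcal T(U,V):=\{UX^\top+YV^\top: X\in\mathbb R^{n\times k},\ Y\in\mathbb R^{m\times k}\}.$$

We call $\Lambda$ an *$\eta$-isometry* on this space if all $A,B\in\mathcal T(U,V)$ satisfy

$$|\langle A,B\rangle_\Lambda-\langle A,B\rangle|\le\eta\,\|A\|_F\|B\|_F .$$

## 4 Technical Overview

The inputs are $k$, $\mu$, an accuracy $\epsilon$, and upper bounds $\kappa\ge\sigma_1/\sigma_k$ and $\Gamma\ge\|M\|_F$. Set

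$$T=\Big\lceil\log_2\frac{2k\Gamma}{\epsilon}\Big\rceil,\qquad \epsilon_0=\frac{\epsilon}{16\kappa n^2},\qquad q=10^5\kappa^2(\kappa^2+k^3)\,\nu^2\ln n,\qquad p=(2T+1)q.\tag{3}$$

The observed set $\Omega$ is a sample of rate $p$. If (3) gives $p\ge1$, the sample budget covers the whole matrix. In that case we reset $p=q=1$ and take every set below to be $[m]\times[n]$.

> **Algorithm 1** (Robust alternating minimization [GSYZ24]).
>
> 1. Extract from $\Omega$ independent samples $\Omega_0,\dots,\Omega_{2T}$ of rate $q$ (Appendix A.2).
> 2. Let $N=q^{-1}P_{\Omega_0}(M)$. Starting from a standard Gaussian $W\in\mathbb R^{m\times k}$, repeat $W\leftarrow\mathrm{QR}(NN^\top W)$ for $\ell=\lceil8\log_2n\rceil$ rounds.
> 3. Zero the rows of $W$ of norm above $2\nu$ to get $\widehat U_0$. Let $U_0=\mathrm{QR}(\widehat U_0)$.
> 4. For $t=0,\dots,T-1$:
>    - $\widehat V_{t+1}=\mathrm{Solve}(M,U_t,\Omega_{2t+1})$ and $V_{t+1}=\mathrm{QR}(\widehat V_{t+1})$;
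>    - $\widehat U_{t+1}=\mathrm{Solve}(M^\top,V_{t+1},\Omega_{2t+2}^\top)$ and $U_{t+1}=\mathrm{QR}(\widehat U_{t+1})$.
> 5. Return $\widehat U=\widehat U_T$ and $\widehat V=V_T$.

The routine $\mathrm{Solve}(M,U,\Lambda)$ reads only $U$, $\Lambda$, $P_\Lambda(M)$ and the parameters. It must return a matrix within spectral distance $\epsilon_0$ of $\arg\min_X\|UX^\top-M\|_\Lambda$.

### 4.1 Distance and Incoherence from the Normal Equation

The exact minimizer $X$ satisfies $\langle UX^\top-M,UZ^\top\rangle_\Lambda=0$ for every $Z$. We use two choices of $Z$.

The choice $Z=X-M^\top U$ shows that $X$ differs from the power method update $M^\top U$ by a small fraction of the current residual. Hence the distance to the true subspace contracts.

Choosing $Z$ to retain only row $j$ of $X$ shows that this row is at most twice as long as column $j$ of $M$. Hence the next iterate is incoherent.

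Both bounds concern $X$ before orthonormalization, so the solver's error enters through the triangle inequality alone.

### 4.2 Initialization from the Same Isometry

The isometry appears to say nothing about $x^\top(N-M)y$, because $xy^\top$ need not lie in a tangent space of interest. However, for a singular pair $u,v$ of $M$, the entrywise product $\circ$ satisfies

$$(xy^\top)\circ(uv^\top)=(xv^\top)\circ(uy^\top),$$

and both factors on the right lie in $\mathcal T(U_*,V_*)$. So the isometry also bounds $\|N-M\|$.

### 4.3 Nearly Linear Time Solve

The isometry makes each regression well conditioned. Our default solver is therefore plain gradient descent:

$$Y_0=0,\qquad Y_{i+1}=Y_i+q^{-1}P_\Lambda(M-UY_i^\top)^\top U,\qquad\text{return }Y_L\text{ for }L=\lceil\log_2(2\Gamma/\epsilon_0)\rceil.\tag{4}$$

The sketching solver of [GSYZ24] is covered as well (Remark D.3).

### 4.4 Putting Things Together

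**Theorem 4.1** (Formal version of Theorem 1.1). *Let $M$ satisfy Assumption 3.2, and let $0<\epsilon\le k\|M\|_F$. With probability at least $1-n^{-10}$, Algorithm 1 with the solver (4) has the following properties.*

- *It observes $|\Omega|=O\big(\kappa^2(\kappa^2+k^3)\,\mu^2nk\log n\,\log(2k\Gamma/\epsilon)\big)$ entries.*
- *Its running time is $\widetilde O(|\Omega|k)$.*
- *Its output satisfies $\|M-\widehat U\widehat V^\top\|_F\le\epsilon$.*

*The error bound holds for every implementation of $\mathrm{Solve}$. If each call can fail with probability $\delta_0$, the overall failure probability grows by at most $2T\delta_0$.*

The restriction on $\epsilon$ is also made in the proof in [GSYZ24]. The error bound remains valid for larger $T,q,\ell$ and smaller $\epsilon_0$, so it covers the parameter choices of that paper.

**Comparison with [GSYZ24] and [AV25].** The table lists what replaces each part of the original proof.

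| Task | [GSYZ24] | This paper |
|---|---|---|
| Sampling estimates | Four separate matrix Bernstein bounds | One matrix Chernoff bound (Lemma A.3) |
| Contraction and incoherence | Closed-form error matrix and principal angle identities | Two substitutions in the normal equation |
| Inexact solves | Perturbation theory for distances and leverage scores | Triangle inequality |
| Fast regression | Sketching, preconditioning and backward error analysis | The same isometry |

The analysis in [AV25] also bounds its terms individually by matrix Bernstein, and it is carried out for exact updates. Here those estimates are replaced by one lemma, which also supplies the initialization and the running time.

## 5 Conclusion

With fresh samples, each step of alternating minimization takes place in a tangent space on which sampling is nearly an isometry. This accounts for its convergence, its tolerance to inexact solves and its nearly linear running time. The argument needs each iterate to be independent of the next sample, so it does not address the variant that reuses samples.

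# Appendix

**Roadmap.** Appendix A collects standard tools. Appendices B and C analyze one regression and the initialization, and both are deterministic. Appendix D runs the induction and proves Theorem 4.1.

## A More Preliminary

### A.1 Basic Matrix Algebra

**Fact A.1** (Orthonormalization). *Let $W$ be orthonormal with $k$ columns, let $\alpha>0$, and let $Q\in\mathbb R^{k\times k}$ satisfy $\sigma_{\min}(Q)\ge3\alpha/4$. If $\|Y-WQ\|_F\le\alpha/4$, then $V=\mathrm{QR}(Y)$ satisfies*

$$\mathrm{dist}(V,W)\le\frac2\alpha\|Y-WQ\|_F,\qquad \|V\|_{2,\infty}\le\frac2\alpha\|Y\|_{2,\infty}.$$

*Proof.* Write $Y=VR$. Then $\sigma_{\min}(R)=\sigma_{\min}(Y)\ge3\alpha/4-\alpha/4$, so $\|R^{-1}\|\le2/\alpha$. The two claims follow from $(I-WW^\top)V=(I-WW^\top)(Y-WQ)R^{-1}$ and $V=YR^{-1}$. ∎

### A.2 Probability Tools

**Lemma A.2** (Matrix Chernoff, [Tro12, Theorem 1.1]). *Let $S$ be a sum of independent positive semidefinite operators on an $r$-dimensional Euclidean space, each of norm at most $b$. If $\mathbb E S=I$, then for $\eta\in(0,1]$,*

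$$\Pr[\|S-I\|>\eta]\le2r\exp\big(-\eta^2/(3b)\big).$$

**Lemma A.3** (Tangent space isometry, after [CR09, Gro11, Rec11]). *Fix orthonormal $U\in\mathbb R^{m\times k}$ and $V\in\mathbb R^{n\times k}$ whose rows have norm at most $\lambda$, and fix $\eta\in(0,1]$. A sample $\Lambda$ of rate $q\ge\min\{1,\,100\lambda^2\eta^{-2}\ln n\}$ is an $\eta$-isometry on $\mathcal T(U,V)$ with probability at least $1-2n^{-14}$.*

*Proof.* The case $q=1$ is trivial. The orthogonal projection of $e_ie_j^\top$ onto $\mathcal T(U,V)$ is

$$a_{ij}=UU^\top e_ie_j^\top+(I-UU^\top)e_ie_j^\top VV^\top .$$

The two terms are orthogonal, so $\|a_{ij}\|_F^2\le2\lambda^2$. Every $A\in\mathcal T(U,V)$ has $A_{ij}=\langle a_{ij},A\rangle$. Hence, on this space,

$$\langle A,B\rangle_\Lambda=\langle A,SB\rangle,\qquad\text{where}\quad S=\frac1q\sum_{(i,j)\in\Lambda}a_{ij}\langle a_{ij},\cdot\,\rangle .$$

Since $\mathbb E\langle A,B\rangle_\Lambda=\langle A,B\rangle$, we have $\mathbb ES=I$. Lemma A.2, with $b=2\lambda^2/q$ and $r\le n^2$, bounds the failure probability by $2n^2\exp(-q\eta^2/(6\lambda^2))\le2n^{-14}$. ∎

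The next lemma is the standard guarantee for Step 2. We include a proof for completeness.

**Lemma A.4** (Subspace iteration, after [HMT11]). *For any fixed $N\in\mathbb R^{m\times n}$, with probability at least $1-n^{-12}$, the matrix $W$ computed in Step 2 satisfies*

$$\|(I-WW^\top)N\|\le2\sigma_{k+1}(N),\tag{5}$$

*where $\sigma_{m+1}(N):=0$.*

*Proof.* The case $k=m$ is trivial. Work in an eigenbasis of $A=NN^\top$, ordered by decreasing eigenvalue. The starting matrix $G$ is still standard Gaussian in this basis. Let subscripts $1$ and $2$ denote the first $k$ rows and the remaining rows, and put $H=G_2G_1^{-1}$.

If $w$ is a unit vector orthogonal to all rows of $G_1$ except row $j$, then $H_{ij}=(G_2w)_i/(G_1w)_j$. This is a ratio of independent standard Gaussians, so $\Pr[|H_{ij}|>t]\le1/t$. Taking $t=n^{14}$ and a union bound gives $\|H\|\le n^{15}$ with probability at least $1-n^{-12}$.

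Let $x$ be a unit vector with $W^\top x=0$, and let $y=A^\ell x$. The span of $W$ contains that of $A^\ell G$, so $y^\top G=0$, that is, $y_1=-H^\top y_2$. Therefore

$$\|N^\top x\|_2^{2\ell}\le x^\top A^\ell x\le(1+\|H\|)\,\|y_2\|_2\le n^{16}\sigma_{k+1}(N)^{2\ell},$$

where the first step is Jensen's inequality, the second step uses $x^\top y\le\|y_1\|_2+\|y_2\|_2$, and the last step uses that $A$ is diagonal. Since $n^{16}\le2^{2\ell}$, we obtain (5). ∎

**Splitting the sample.** When $p<1$, Step 1 can be done in time $O(|\Omega|T)$ as follows. Each element of $\Omega$ draws a uniform index $s\in\{0,\dots,2T\}$ and tosses a coin of bias $q$ for every other index. If a coin with index below $s$ shows heads, the element is discarded. Otherwise it joins $\Omega_s$ and every set whose coin shows heads.

A position of the matrix then lands in exactly the sets indexed by a given nonempty $J$ with probability

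$$\frac{p}{2T+1}\,q^{|J|-1}(1-q)^{2T+1-|J|}=q^{|J|}(1-q)^{2T+1-|J|}.$$

So the sets are independent samples of rate $q$.

## B High Accuracy Regression

**Lemma B.1.** *Let $U\in\mathbb R^{m\times k}$ be orthonormal, and let $\Lambda$ be an $\eta$-isometry on both $\mathcal T(U,V_*)$ and $\mathcal T(U_*,V_*)$, with $\eta\le1/2$. Then $\|UX^\top-M\|_\Lambda$ has a unique minimizer $X$, and the following hold.*

- *Part 1. $\|X-M^\top U\|_F\le\frac{\eta}{1-\eta}\|(I-UU^\top)M\|_F$.*
- *Part 2. $\|X\|_{2,\infty}\le2\sigma_1\nu$ and $\|X\|_F\le2\|M\|_F$.*
- *Part 3. The iterates (4) satisfy $\|Y_i-X\|_F\le2^{1-i}\|M\|_F$. In particular, $\|Y_L-X\|\le\epsilon_0$.*

*Proof.* The minimizer is unique because $\|UZ^\top\|_\Lambda^2\ge(1-\eta)\|Z\|_F^2$ for all $Z$. It satisfies the normal equation

$$\langle UX^\top,UZ^\top\rangle_\Lambda=\langle M,UZ^\top\rangle_\Lambda\qquad\text{for all }Z\in\mathbb R^{n\times k}.\tag{6}$$

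**Proof of Part 1.** Let $F=X-M^\top U$ and $E=(I-UU^\top)M$, so that $UX^\top-M=UF^\top-E$. The matrix $E$ has the form $YV_*^\top$, so it lies in $\mathcal T(U,V_*)$. We have

$$(1-\eta)\|F\|_F^2\le\|UF^\top\|_\Lambda^2=\langle E,UF^\top\rangle_\Lambda\le\eta\,\|E\|_F\|F\|_F,$$

where the first step is the isometry, the second step is (6) with $Z=F$, and the last step is the isometry together with $\langle E,UF^\top\rangle=0$.

**Proof of Part 2.** Let $x_j^\top$ be row $j$ of $X$. Set $A=Ux_je_j^\top\in\mathcal T(U,V_*)$ and $B=Me_je_j^\top\in\mathcal T(U_*,V_*)$. Equation (6) with $Z=e_jx_j^\top$ reads $\|A\|_\Lambda^2=\langle B,A\rangle_\Lambda$. By Cauchy–Schwarz, $\|A\|_\Lambda\le\|B\|_\Lambda$. The two isometries now give

$$\tfrac12\|x_j\|_2^2\le\|A\|_\Lambda^2\le\|B\|_\Lambda^2\le\tfrac32\|Me_j\|_2^2 .$$

Thus $\|x_j\|_2\le2\|Me_j\|_2$ for every $j$, which implies both bounds.

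**Proof of Part 3.** Let $D_i=X-Y_i$. For every $Z$,

$$\langle D_{i+1},Z\rangle=\langle UD_i^\top,UZ^\top\rangle-\langle UD_i^\top,UZ^\top\rangle_\Lambda\le\eta\,\|D_i\|_F\|Z\|_F,$$

where the first step follows from (4) and (6), and the second step is the isometry. Hence $\|D_{i+1}\|_F\le\|D_i\|_F/2$. Part 2 gives $\|D_0\|_F\le2\|M\|_F$. ∎

## C Initialization Conditions

**Definition C.1.** An orthonormal $U\in\mathbb R^{m\times k}$ is *good* if $\mathrm{dist}(U,U_*)\le1/4$ and $\|U\|_{2,\infty}\le6\kappa\nu$. Good right factors are defined in the same way, with $V_*$ in place of $U_*$.

**Lemma C.2.** *Let $\eta_0=1/(24\kappa k^{3/2})$. Suppose $\Omega_0$ is an $\eta_0$-isometry on $\mathcal T(U_*,V_*)$ and (5) holds. Then:*

- *Part 1. $\|N-M\|\le\sigma_k/(24\sqrt k)$.*
- *Part 2. $\mathrm{dist}(W,U_*)\le1/8$.*
- *Part 3. $U_0$ is good.*

*Proof.*

**Proof of Part 1.** Write the SVD as $M=\sum_{r=1}^k\sigma_ru_rv_r^\top$. For unit vectors $x$ and $y$,

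$$x^\top(N-M)y=\sum_{r=1}^k\sigma_r\Big(\langle xv_r^\top,u_ry^\top\rangle_{\Omega_0}-\langle xv_r^\top,u_ry^\top\rangle\Big)\le k\sigma_1\eta_0\le\frac{\sigma_k}{24\sqrt k}.$$

The first step uses $x_i(u_rv_r^\top)_{ij}y_j=(xv_r^\top)_{ij}(u_ry^\top)_{ij}$. The second step holds because $xv_r^\top$ and $u_ry^\top$ lie in $\mathcal T(U_*,V_*)$ and have unit Frobenius norm.

**Proof of Part 2.** We have

$$\sigma_k\,\mathrm{dist}(W,U_*)\le\sqrt k\,\|(I-WW^\top)M\|\le\sqrt k\,\big(2\sigma_{k+1}(N)+\|N-M\|\big)\le\frac{\sigma_k}8,$$

where the first step follows from (2) and $\operatorname{rank}M=k$, the second step from (5), and the last step from $\sigma_{k+1}(N)\le\|N-M\|$ and Part 1.

**Proof of Part 3.** Let $Q=U_*^\top W$. Since $\|Q\|\le1$, every row of $U_*Q$ has norm at most $\nu$. A row of $W$ of norm above $2\nu$ is therefore more than $\nu$ away from the matching row of $U_*Q$. Once it is zeroed, it is at most $\nu$ away. Hence

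$$\|\widehat U_0-U_*Q\|_F\le\|W-U_*Q\|_F=\mathrm{dist}(W,U_*)\le1/8 .$$

Also $\|\widehat U_0\|_{2,\infty}\le2\nu$, and $\sigma_{\min}(Q)\ge7/8$ by (1). Fact A.1 with $\alpha=1$ gives $\mathrm{dist}(U_0,U_*)\le1/4$ and $\|U_0\|_{2,\infty}\le4\nu$. ∎

## D Main Induction Hypothesis

**Lemma D.1** (One inexact update). *Let $U$ be good, let $d=\mathrm{dist}(U,U_*)$, and let $\Lambda$ and $X$ be as in Lemma B.1 with $\eta=1/(5\kappa)$. Suppose*

$$\|\widehat X-X\|_F\le\xi\le\min\{\sigma_k/16,\ \sigma_1\nu\}.$$

*Then:*

- *Part 1. $V=\mathrm{QR}(\widehat X)$ is good, and $\mathrm{dist}(V,V_*)\le d/2+2\xi/\sigma_k$.*
- *Part 2. $\|M-U\widehat X^\top\|_F\le2\sigma_1d+\xi$.*

*Proof.* We have $\eta/(1-\eta)\le1/(4\kappa)$. Lemma B.1, inequality (2) and the triangle inequality give

$$\|\widehat X-M^\top U\|_F\le\frac{\sigma_kd}{4}+\xi\le\frac{\sigma_k}8,\qquad \|\widehat X\|_{2,\infty}\le2\sigma_1\nu+\xi\le3\sigma_1\nu.\tag{7}$$

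**Proof of Part 1.** Write $M^\top U=V_*Q$ with $Q=\Sigma_*U_*^\top U$. By (1), $\sigma_{\min}(Q)\ge3\sigma_k/4$. Fact A.1 with $\alpha=\sigma_k$, combined with (7), gives

$$\mathrm{dist}(V,V_*)\le d/2+2\xi/\sigma_k\le1/4,\qquad \|V\|_{2,\infty}\le6\kappa\nu .$$

**Proof of Part 2.** Apply (2) and (7) to the two terms of

$$M-U\widehat X^\top=(I-UU^\top)M-U(\widehat X-M^\top U)^\top .\qquad∎$$

Lemmas B.1 and D.1 do not use $m\le n$. They therefore apply to $M^\top$ as well. For a current right factor $V$, the mixed space is then $\mathcal T(U_*,V)$.

**Proof of Theorem 4.1.**

**Success probability.** Number the calls to $\mathrm{Solve}$ by $s=1,\dots,2T$, so that call $s$ uses $\Omega_s$. We require the following events.

1. Inequality (5) holds.
2. The sample $\Omega_0$ is an $\eta_0$-isometry on $\mathcal T(U_*,V_*)$.
3. For each $s\ge1$, if the factor held fixed in call $s$ is good, then $\Omega_s$ is a $1/(5\kappa)$-isometry on both tangent spaces of that call.
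4. The number of observed entries satisfies $pmn/2\le|\Omega|\le3pmn/2$.

Event 1 fails with probability at most $n^{-12}$, by Lemma A.4. The other events are certain when $p=1$, so suppose $p<1$.

For event 2, apply Lemma A.3 with $\lambda=\nu$. This needs $q\ge57600\,\kappa^2k^3\nu^2\ln n$, which holds by (3).

For event 3, the fixed factor depends only on the Gaussian start, the samples $\Omega_0,\dots,\Omega_{s-1}$, and any coins of earlier solver calls. It is thus independent of $\Omega_s$. Condition on it and apply Lemma A.3 twice with $\lambda=6\kappa\nu$. This needs $q\ge90000\,\kappa^4\nu^2\ln n$, which again holds by (3).

Event 4 fails with probability at most $2e^{-pmn/12}\le2n^{-14}$, by Lemma A.2 with $r=1$.

Since $q\ge1/n$ and $p<1$, we have $2T+1\le n$. The total failure probability is at most

$$n^{-12}+(4T+2)\cdot2n^{-14}\le n^{-10}.$$

Assume from now on that all four events hold. Event 4 and (3) give the stated bound on $|\Omega|$.

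**Correctness.** A solver error of spectral norm at most $\epsilon_0$ has Frobenius norm at most $\xi:=\sqrt k\,\epsilon_0$. Since $\epsilon\le k\|M\|_F\le k^{3/2}\sigma_1$ and $\nu\ge\sqrt{k/n}$,

$$\xi\le\frac{\sigma_k}{16}\Big(\frac kn\Big)^2\le\min\{\sigma_k/16,\ \sigma_1\nu\},\qquad\text{and also}\qquad \xi\le\frac{\epsilon}{16\kappa}.$$

By Lemma C.2, $U_0$ is good. Whenever the fixed factor is good, the solver (4) reaches accuracy $\epsilon_0$ by Part 3 of Lemma B.1. Any other solver does so by assumption, at a cost of $\delta_0$ per call in the union bound. Lemma D.1 then shows that the next factor is good. By induction, all factors are good.

Put $d_{2t}=\mathrm{dist}(U_t,U_*)$ and $d_{2t+1}=\mathrm{dist}(V_{t+1},V_*)$. Part 1 of Lemma D.1 gives $d_s\le d_{s-1}/2+2\xi/\sigma_k$, and so

$$d_s\le2^{-s}/4+4\xi/\sigma_k .$$

Part 2 of the same lemma, applied to the last call, yields

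$$\|M-\widehat U_TV_T^\top\|_F\le2\sigma_1d_{2T-1}+\xi\le4^{-T}\sigma_1+9\kappa\xi\le\frac\epsilon4+\frac{9\epsilon}{16}\le\epsilon,$$

where the third step uses $2^T\ge2$, $2^T\ge2\sigma_1/\epsilon$ and the bound on $\xi$.

**Running time.** By event 4, $|\Omega|\ge nk$. A multiplication by $N$ or $N^\top$, or one step of (4), touches only sampled entries and takes $O((|\Omega|+n)k)$ time. Clipping or a QR factorization takes $O(nk^2)$ time. So each of these operations costs $O(|\Omega|k)$. There are $O(\ell+TL)$ of them, and Step 1 takes $O(|\Omega|T)$ time. The total is

$$O\big(|\Omega|k\,(\ell+TL)\big)=\widetilde O(|\Omega|k).\qquad∎$$

The proof above does not depend on the two remarks that follow.

**Remark D.2** (A smaller power of $k$). The term $k^3$ in (3) is used only for Part 1 of Lemma C.2. That part can instead be obtained from matrix Bernstein [Tro12, Theorem 1.6], as in [GSYZ24]. The matrix $N-M$ is a sum of independent centered single-entry matrices of norm at most $b=\sigma_1\nu^2/q$, with matrix variance at most $v=\sigma_1^2\nu^2/q$. Hence

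$$\Pr[\|N-M\|\ge t]\le2n\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).$$

For $t=\sigma_k/(24\sqrt k)$, a rate of order $\kappa^2k\nu^2\log n$ makes this at most $2n^{-14}$. With the rest of the proof unchanged, Theorem 4.1 holds with

$$|\Omega|=O\big(\kappa^2(\kappa^2+k)\,\mu^2nk\log n\,\log(2k\Gamma/\epsilon)\big).$$

**Remark D.3** (The sketching solver). The running time also holds for the solver used in [GSYZ24], in the regime $p<1$ that they consider. For one column of $M$, let $b$ be its sampled entries and let $A$ be the matching rows of $U$. The isometries in Lemma B.1 give $\sigma_{\min}(A)^2\ge q/2$ and $\|b\|_2^2\le2q\Gamma^2$.

Their solver draws a subsampled randomized Hadamard transform $S$ with $O(k\log^2(n/\delta))$ rows. With probability at least $1-\delta$, it preserves norms on the span of $A$ and $b$ to within a factor $1\pm0.01$ [Tro11]. The solver factors $SA=QR^{-1}$, starts from $y=Q^\top Sb$, repeats $y\leftarrow y+(AR)^\top(b-ARy)$, and returns $Ry$.

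The singular values of $AR$ lie in $[1/1.01,\,1/0.99]$. So the error in $y$ starts at no more than $3\|b\|_2$ and at least halves in each step, while $\|R\|\le2/\sigma_{\min}(A)$. After $i$ steps the error in $Ry$ is $O(2^{-i}\Gamma)$. Taking $\delta=\delta_0/n$ and $i=O(\log(n\Gamma/\epsilon_0))$ gives accuracy $\epsilon_0$ over all columns together. For $\delta_0=1/\mathrm{poly}(n)$, a call costs $\widetilde O(|\Omega|k+nk^3)$, which is $\widetilde O(|\Omega|k)$ because $|\Omega|\ge nk^2$.
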